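\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\begin{frontmatter}
\title{Proportionally Representative Clustering: A Two-Agent Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Proportional representation is a prominent notion of fairness in centroid
clustering. Aziz, Lee, Morota Chu, and Vollen proved that their Spatial
Expanding Approval Rule (SEAR) computes, in any metric space and in time
$O(n^2\log n+kn^2)$, a set of $k$ centers satisfying proportionally
representative fairness (PRF) and $3$-approximate proportional fairness (PF).
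We give a simpler proof of this theorem. The output size, PRF, and approximate
PF come from three substitutions into one standard counting lemma, which we
prove. The factor $3$ is obtained by adding the costs of two agents who are
chosen without reference to the deviation, so it needs neither a case
distinction nor an optimization over ratios. The same method gives their
theorem for discrete clustering.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Clustering algorithms are used to place facilities, form panels, and summarize
opinions. In these applications the data points are people, and a large group
of similar people can reasonably ask for its share of the centers. A line of
work starting with Chen et al.~\cite{CFLM} turns such requests into axioms and
designs algorithms that meet them.

An instance consists of a metric space $(\X,d)$, a multiset $N\subseteq\X$ of
$n$ agents, a set $M\subseteq\X$ of candidate centers, and an integer
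$1\le k\le n$. The setting is \emph{unconstrained} if $M=\X$, and
\emph{discrete} if $M$ is finite with $|M|\ge k$. An \emph{outcome} is a
multiset $X$ of $k$ candidates. Agents or centers that share a location count
as distinct elements. We write $q=n/k$ for the \emph{quota},
$d(x,A)=\min_{a\in A}d(x,a)$, and $B(c,r)=\{i\in N: d(i,c)\le r\}$.

Aziz et al.~\cite{ALMV} introduced the axiom PRF and the algorithm SEAR. Their
main theorem says that, in the unconstrained setting, SEAR efficiently achieves
both PRF and $3$-approximate PF. Its proof analyzes the run of the algorithm
separately for each guarantee, since PRF alone implies only the factor
$(3+\sqrt{17})/2$. This suggests a question. \emph{Can one look at the
algorithm give every guarantee, and explain the factor $3$ directly?}

\paragraph{Contributions}
We give such a proof. For a group $S$ of at least $q$ agents, let $i$ be the
member \emph{nearest to the outcome} $X$, and let $j$ be the member
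\emph{farthest from $i$}. The counting argument behind PRF immediately gives
$d(i,X)\le d(i,j)$, and so $d(j,X)\le 2d(i,j)$. Hence, for every point $c$,
\[
d(i,X)+d(j,X)\;\le\;3\,d(i,j)\;\le\;3\,d(i,c)+3\,d(j,c).
\]
The two agents cannot both gain more than a factor $3$ by moving to $c$.

We prove Theorems~1 and~2 of~\cite{ALMV} in full: for the same algorithm, with
arbitrary tie-breaking and reweighting, and with the same constants and running
times. No external result is used. The counting lemma and the implementation
are known, and we include their short proofs. Our contribution is the choice of
the pair and the additive bound, which replace the longest part of the original
proof. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Claim & Aziz et al.~\cite{ALMV} & This paper\\
\midrule
$k$ centers & Induction on the selections
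 & Lemma~\ref{lem:count} with $S=T=N$\\[3pt]
PRF & Counting weight
 & Lemma~\ref{lem:count} with $T=S$\\[3pt]
$3$-PF & Locate the group's first payment, bound its radius by contradiction,
 then split into two cases according to the deviation
 & Lemma~\ref{lem:count} with $T=\{i\}$, then add two inequalities\\
\bottomrule
\end{tabularx}
\caption{The steps of the proof in the unconstrained setting.}
\label{tab:comparison}
\end{table}

\section{Related Work}

\subsection{Fair clustering}

Chen et al.~\cite{CFLM} defined PF and showed that Greedy Capture approximates
it within $1+\sqrt2$. Micha and Shah~\cite{MS} studied the unconstrained
setting. The proof of Chen et al.\ set the usual pattern for such bounds: fix a
deviation $c$, estimate the improvement ratios of two agents, and maximize the
smaller estimate over a real parameter (see also
\cite[Propositions~1 and~2]{ALMV} and~\cite{KP26}).

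Two works are closest to ours. The first is \cite[Lemma~2]{ALMV}, where the
inequality $d(i,X)\le d(i,j)$, with $j$ farthest from $i$, already appears.
There $i$ is the first member of the group to lose weight, so the inequality
needs its own argument about the order of events. Taking $i$ nearest to $X$
removes that argument, and adding the two costs removes the case distinction
that follows it.

The second is by Kellerhals and Peters~\cite{KP24}. They showed that a metric
version of justified representation, imposed only at the agents' locations,
already implies approximate PF, with factor $3$, against all candidates. The
idea of deriving the bound from a property of the outcome is therefore theirs.
Deriving it in the usual pattern takes three agents (the nearest to $c$, the
farthest from $c$, and a represented one), two ratio estimates, and the
evaluation of $\max_{z>0}\min(1+z,\,2+2/z)$.\footnote{As we recall it, this is
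the route taken in~\cite{KP24}. We quote their constant from memory and have
not compared the two proofs line by line.} Our Lemma~\ref{lem:pair} rests on
the same property, but uses two agents and does not mention $c$.

Recently, Cookson, Deltl, and Oh~\cite{CDO} used Scarf's theorem to show that
$2$-approximate PF outcomes exist whenever $N\subseteq M$. Their theorem
provides neither PRF nor a polynomial-time algorithm, so it does not subsume
the one proved here.

\subsection{Comparison with multi-winner voting}

SEAR is a spatial version of the Expanding Approvals Rule of Aziz and
Lee~\cite{AL}. Discrete PRF is the metric counterpart~\cite{KP24} of
proportional justified representation~\cite{SEL}. Our Lemma~\ref{lem:count} is
the standard budget argument for rules of this kind. It amounts to the discrete
PRF guarantee in \cite[Theorem~2]{ALMV} and \cite[Proposition~7]{KP24}. He,
Vollen, and Elkind~\cite{HVE} use the same argument to establish a stronger
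axiom for SEAR.

\section{Towards a Single Analysis of SEAR}

We first recall the approximate fairness notion, which is common to both
settings.

\begin{definition}[$\rho$-approximate Proportional Fairness~\cite{CFLM}]
An outcome $X$ satisfies \emph{$\rho$-PF} if, for every $S\subseteq N$ with
$|S|\ge q$ and every $c\in M$, some $i\in S$ has $d(i,X)\le\rho\,d(i,c)$.
\end{definition}

The algorithm is also common to both settings. It draws its centers from a
finite pool $C$, where $C=N$ in the unconstrained setting and $C=M$ in the
discrete setting. Every agent starts with one unit of weight, and balls grow
around the candidates at a common rate. When a ball holds weight at least $q$,
the agents in it \emph{pay} a total of $q$ to select its center.
Algorithm~\ref{alg:sear} gives the details, with $w(A)=\sum_{i\in A}w_i$.

\begin{algorithm}[h]
\caption{SEAR~\cite{ALMV} with candidate pool $C$}
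\label{alg:sear}
\begin{algorithmic}
\STATE $X\leftarrow\emptyset$, and $w_i\leftarrow1$ for all $i\in N$
\FOR{$r\in D=\{d(i,c): i\in N,\ c\in C\}$, in increasing order}
  \WHILE{some $c\in C\setminus X$ has $w(B(c,r))\ge q$}
    \STATE Add to $X$ such a candidate $c$ for which $w(B(c,r))$ is largest
    \STATE Lower the weights in $B(c,r)$ by a total of $q$, keeping each
           nonnegative
  \ENDWHILE
\ENDFOR
\STATE Return $X$
\end{algorithmic}
\end{algorithm}

The total weight is always $n-q|X|$, so at most $k$ centers are selected. The
explicit stop at $|X|=k$ in~\cite{ALMV} therefore makes no difference to the
output. As in that paper, the time bounds count distance evaluations and
arithmetic operations at unit cost, and allow $O(n)$ time for each reweighting.

\section{Fairness for the Unconstrained Setting}

PRF asks that a group receive a number of centers proportional to its size,
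at a distance bounded by its diameter.

\begin{definition}[PRF for Unconstrained Clustering~\cite{ALMV}]
An outcome $X$ satisfies \emph{PRF} if, for every integer $\ell\ge1$ and every
$S\subseteq N$ with $|S|\ge\ell q$, at least $\ell$ centers $x\in X$ have
$d(x,S)\le\max_{i,j\in S}d(i,j)$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{ALMV}}]\label{thm:main}
In the unconstrained setting, Algorithm~\ref{alg:sear} with $C=N$ returns $k$
centers that satisfy PRF and $3$-PF. It can be implemented in time
$O(n^2\log n+kn^2)$.
\end{theorem}

The proof has two lemmas, in which $X$ denotes the output. The first holds for
any pool $C$, and it is all that the fairness guarantees use about the
algorithm.

\begin{lemma}\label{lem:count}
Let $\ell\ge1$ be an integer, and let $S\subseteq N$ and $T\subseteq C$ satisfy
$|S|\ge\ell q$ and $|T|\ge\ell$. If $d(i,t)\le y$ for all $i\in S$ and
$t\in T$, then at least $\ell$ centers $x\in X$ have $d(x,S)\le y$.
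\end{lemma}

\begin{proof}
We may take $y=\max_{i\in S,\,t\in T}d(i,t)$, which lies in $D$. If
$T\subseteq X$, the members of $T$ are the required centers. Otherwise some
$t\in T$ is never selected, so $w(S)\le w(B(t,y))<q$ when the loop for $r=y$
ends. By then $S$ has paid more than $(\ell-1)q$, and at most $q$ per center.
It has thus paid for at least $\ell$ centers, and each of them is within
distance $y$ of a member who paid for it.
\end{proof}

The second lemma is the source of the factor $3$.

\begin{lemma}\label{lem:pair}
Let $C=N$. Every $S\subseteq N$ with $|S|\ge q$ contains agents $i$ and $j$,
possibly equal, such that
\[
d(i,X)+d(j,X)\le 3\,d(i,j).
\]
\end{lemma}

\begin{proof}
The output is nonempty by Lemma~\ref{lem:count}. Let $i\in S$ be nearest to
$X$, and let $j\in S$ be farthest from $i$. By Lemma~\ref{lem:count} with
$\ell=1$ and $T=\{i\}$, some member of $S$ is within distance $d(i,j)$ of $X$.
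The choice of $i$ gives $d(i,X)\le d(i,j)$, and the triangle inequality gives
$d(j,X)\le 2d(i,j)$. Add the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Output size.} We know that $|X|\le k$. Lemma~\ref{lem:count} with
$S=N$, $T=C$, and $\ell=k$ gives $|X|\ge k$.

\underline{PRF.} If $|S|\ge\ell q$, then $|S|\ge\ell$ because $q\ge1$. Apply
Lemma~\ref{lem:count} with $T=S$ and $y$ the diameter of $S$.

\underline{PF approximation.} If $|S|\ge q$, the agents of
Lemma~\ref{lem:pair} satisfy, for every $c\in\X$,
\begin{equation}\label{eq:sum}
d(i,X)+d(j,X)\le 3\,d(i,c)+3\,d(j,c).
\end{equation}
Hence $d(i,X)\le3d(i,c)$ or $d(j,X)\le3d(j,c)$.

\underline{Running time.} We use the implementation of~\cite{ALMV}. For each
candidate, sort the agents by distance once. Before each selection, scan the
list of each unselected candidate to find the least radius at which its ball
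holds weight at least $q$. None of these radii is below the current one, since
weights never increase, so the next selection occurs at the smallest of them. A
second scan finds the heaviest ball of that radius. Each of the $k$ selections
thus costs $O(|C|n)$, and the total is $O(|C|n\log n+k|C|n)$. Here $|C|=n$.
\end{proof}

\begin{remark}
The pair in~\eqref{eq:sum} does not depend on $c$, so we may take expectations.
Even if $S$ proposes a lottery over locations, some member $h$ has
$d(h,X)\le3\,\mathbb{E}[d(h,c)]$.
\end{remark}

The tight instance of Aziz et al.\ shows that nothing is lost by adding the two
costs.

\begin{example}[{from \cite[Lemma~2]{ALMV}}]
Let $k=2$ and $0<\delta<1$, and place agents on the line at
$-3,-1,-1,0,1-\delta,1-\delta$. SEAR may select $1-\delta$ at radius
$1-\delta$, and then $-3$ at radius $2$. For $S=\{-1,-1,0\}$,
Lemma~\ref{lem:pair} picks $i=0$ and $j=-1$. These agents are at distance $1$,
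and their costs $1-\delta$ and $2-\delta$ sum to $3-2\delta$. By moving to
$c=-1/3$, every member of $S$ gains a factor of at least $3-3\delta$.
\end{example}

\section{Fairness for the Discrete Setting}

When the candidates are prescribed, the entitlement of a group depends on which
candidates are close to all of its members.

\begin{definition}[PRF for Discrete Clustering~\cite{ALMV}]
An outcome $X$ satisfies \emph{PRF} if the following is true for all integers
$1\le\ell'\le\ell$, all $y\ge0$, and all $S\subseteq N$ with $|S|\ge\ell q$.
Whenever $\ell'$ candidates are each within distance $y$ of every member of
$S$, at least $\ell'$ centers $x\in X$ have $d(x,S)\le y$.
\end{definition}

A sum of two costs again gives the approximation factor, this time with unequal
coefficients. The two distance estimates below are those
of~\cite{CFLM,ALMV}. The weighted sum replaces their optimization over ratios,
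and needs no special treatment of zero distances.

\begin{proposition}[{\cite[Proposition~2]{ALMV}}]\label{prop:discrete}
In the discrete setting, PRF implies $(1+\sqrt2)$-PF.
\end{proposition}

\begin{proof}
Let $\rho=1+\sqrt2$, so that $\rho^2=1+2\rho$. Let $X$ satisfy PRF, and fix
$c\in M$ and $S\subseteq N$ with $|S|\ge q$. Let $i\in S$ be nearest to $X$,
let $j\in S$ be farthest from $c$, and put $a=d(i,c)$ and $b=d(j,c)$. PRF with
$\ell=\ell'=1$ and $y=b$ gives $d(i,X)\le b$. Hence
$d(j,X)\le d(j,i)+d(i,X)\le a+2b$, and
\[
d(i,X)+\rho\,d(j,X)\le\rho a+(1+2\rho)b=\rho a+\rho\cdot\rho b.
\]
Therefore $d(i,X)\le\rho a$ or $d(j,X)\le\rho b$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{ALMV}}]
In the discrete setting, Algorithm~\ref{alg:sear} with $C=M$ returns $k$
centers that satisfy PRF and $(1+\sqrt2)$-PF. It can be implemented in time
$O(|M|n\log n+k|M|n)$.
\end{theorem}

\begin{proof}
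The arguments for output size and running time in Theorem~\ref{thm:main} apply
to any pool with $|C|\ge k$. PRF is Lemma~\ref{lem:count} with $\ell'$ in place
of $\ell$, and Proposition~\ref{prop:discrete} gives the PF approximation.
\end{proof}

\section{Discussion}

The fairness guarantees of SEAR follow from one count of weight and one sum of
two costs. In the unconstrained setting the factor is $3=1+2$: every large
group contains two agents who are at most one and two times their mutual
distance from the outcome. The triangle inequality enters only twice, once to
pass from $i$ to $j$ and once to introduce the deviation.

Since the factor $3$ is tight for SEAR, an improvement must change or refine
the algorithm. Lemma~\ref{lem:pair} suggests a target that involves only the
agents and the outcome. If every group of at least $q$ agents contains a pair
with $d(i,X)+d(j,X)\le\rho\,d(i,j)$, then $X$ satisfies $\rho$-PF in every
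ambient metric space. We do not know whether some $\rho<3$ can be achieved in
polynomial time together with PRF.

\end{document}
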